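\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{The Average Case of Parametric Pruning:\\ $k$-Center and Random Greedy Packing in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-center problem asks for $k$ of $n$ given points that cover all the others with the smallest possible radius. Parametric pruning guesses a radius, scans the points, and opens a center at every point that is not yet covered. Its worst-case approximation factor is $2$.

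We determine what this scan does on uniformly random points of the unit sphere in $\mathbb{R}^d$. Let $\mu$ be the measure of one ball and let $\kappa<1/2$ be fixed. For $1/\mu\le n\le d^{\kappa d}$, and balls not too close to hemispheres, the scan opens $(1+o(1))\ln(1+n\mu)/\mu$ centers. As a result, parametric pruning is a $(1+o(1))$-approximation for $k$-center on these inputs whenever $d,k\to\infty$ and $2k\le n\le d^{\kappa d}$.

The scan is also the random greedy packing process. We show that, without any modification, it builds spherical codes of size at least $(\frac12-o(1))\,d\ln d/\mu$, the bound that Campos, Jenssen, Michelen and Sahasrabudhe obtained with a regularized process. In Euclidean space we prove the same law for $n\mu\le d^{\kappa d}$ with $\kappa<1/4$. Hence R\'enyi's random parking process reaches density at least $(\frac14-o(1))\,2^{-d}d\ln d$, which rules out the predicted order $2^{-d}d$.
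\end{abstract}

\section{Introduction}
Metric $k$-center has two classical $2$-approximations, the farthest-point algorithm of Gonzalez \cite{Gon} and the parametric pruning algorithm of Hochbaum and Shmoys \cite{HS}. Aghamolaei and Ghodsi \cite{AG} showed that making the arbitrary choices of these algorithms at random does not improve their worst case. In their experiments, however, parametric pruning found noticeably smaller radii. They asked for algorithms that keep the factor $2$ in the worst case and are provably better on average.

Heuristics tailored to a distribution are known to be nearly optimal for random points in the plane \cite{Zem} and for random shortest path metrics \cite{BEMR}. Running such a heuristic next to a $2$-approximation gives a formal answer to the question, but it says nothing about parametric pruning. We study that algorithm itself.

The difficulty is that its centers form a packing. If the input is a dense sample of a sphere, a suitable scanning order produces an essentially optimal spherical code, and the known upper and lower bounds for such codes differ by a factor exponential in the dimension (see \cite{KL,CJMS}). So the separation of the centers, which gives the factor $2$, is not known to imply near-optimality. One has to show that a random order does not drift into a dense packing.

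In a random order the scan is known as \textit{random parking} or \textit{random sequential addition}. R\'enyi \cite{Ren} solved it on the line, and Penrose \cite{Pen} proved that its final density exists in every dimension. Torquato, Uche and Stillinger \cite{TUS} predicted that this density has order $2^{-d}d$. Later simulations were also fitted with a term of order $2^{-d}d\ln d$ \cite{ZT}. We know of no earlier proof that separates these two orders.

Other random constructions are better understood. For a fixed angle, Jenssen, Joos and Perkins \cite{JJP} improved the trivial bound $1/\mu$ for spherical codes by a factor $\Omega(d)$. The work closest to ours is that of Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS}, who improved this factor to $(\frac12-o(1))d\ln d$, for both codes and sphere packings. They select points in small random batches and add artificial edges to keep the disk graph regular. This proves that large packings exist, but it gives neither an upper nor a lower bound for the plain scan. Klartag \cite{Kla} has since constructed lattice packings of density $\Omega(2^{-d}d^2)$.

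Random greedy independent sets are usually analyzed by differential equations \cite{Wor,BB} or by local limits \cite{KMMS}. We first explain why a direct use of the former is not enough here.

\subsection*{Warm-Up}
Let $q$ be the uncovered fraction of the space after $i$ points. Suppose, heuristically, that the uncovered set is evenly spread. The next point becomes a center with probability $q$, and then it covers a new region of measure $\mu q$. So $q'=-\mu q^2$ and $q=1/(1+\mu i)$. Summing over $i$ gives $\ln(1+n\mu)/\mu$ centers.

A region with too much uncovered space receives too many centers, which leaves too little space in the neighboring regions. A step-by-step error bound allows such a disturbance to grow by a factor of about $n\mu$. The initial disturbances are only exponentially small in $d$, so this argument stops at $n\mu=e^{ad}$ for a small constant $a$.

We go further in two ways. On the sphere, we show that disturbances obey a linear recurrence up to quadratic errors, and that this recurrence is stable in the maximum norm. In Euclidean space, we show that the influence of one center spreads over a volume that grows faster than the influence does.

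\subsection*{Contributions}
We prove that the heuristic count is correct on the sphere for $n\le d^{\kappa d}$ and any fixed $\kappa<1/2$ (Theorem~\ref{thm:sphere}). This range contains all dimensions $d=\Omega(\log n)$. It follows that parametric pruning is asymptotically optimal on these inputs (Theorem~\ref{thm:kcenter}), which answers the question of \cite{AG} for this distribution with the algorithm they tested.

We prove the same count in Euclidean space, as long as a ball contains at most $d^{\kappa d}$ input points on average, with $\kappa<1/4$ (Theorem~\ref{thm:torus}). The consequences for packings are Theorems~\ref{thm:codes} and~\ref{thm:parking}. These are statements about the greedy process, not new density records. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
Conditions & Bound & Reference\\
\hline
$k$-center by pruning, approximation factor: &&\\
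worst case & $2$ & \cite{HS}\\
random points on the sphere & $1+o(1)$ & Theorem~\ref{thm:kcenter}\\
\hline
Dual clustering, approximation factor: &&\\
worst case & $2^{O(d)}$ & \cite{AG}\\
random points on the sphere & $O(\ln(1+n\mu))$ & Theorem~\ref{thm:dual}\\
\hline\hline
Spherical codes, size times $\mu$: &&\\
regularized process & $\ge(\frac12-o(1))d\ln d$ & \cite{CJMS}\\
random greedy & $\ge(\frac12-o(1))d\ln d$ & Theorem~\ref{thm:codes}\\
\hline
Random parking, density times $2^d$: &&\\
predicted & $\Theta(d)$ & \cite{TUS}\\
proved & $\ge(\frac14-o(1))d\ln d$ & Theorem~\ref{thm:parking}\\
\hline
\end{tabular}
\caption{Results for the scan. The ranges of $n$, $k$ and $\mu$ are given in the theorems.}
\label{tab}
\end{table}

Several ingredients are borrowed. The separate treatment of pairs of points at distance below about $d^{-1/2}$, which leads to the constant $\frac12$, follows \cite{CJMS}. Self-correction of errors is a known theme in greedy processes \cite{BK}. Exponentially small negative eigenvalues of distance operators on the sphere appear in \cite{BNOV}. Section~\ref{sec:torus} combines concentration by coupling \cite{Luc} with Lipschitz extension from a good set \cite{Com}.

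\section{Preliminaries}
Throughout, $d$ is sufficiently large in terms of the fixed parameter $\kappa$. The constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Definitions}
\begin{definition}[$k$-Center and Dual Clustering]
A subset $C$ of a point set $P$ covers $P$ with radius $r$ if every point of $P$ is within distance $r$ of $C$. The $k$-center problem minimizes $r$ subject to $|C|\le k$, and $\OPT$ denotes this minimum. Dual clustering minimizes $|C|$ for a given $r$.
\end{definition}

The space $X$ is either the unit sphere of $\mathbb{R}^d$ with the angular distance, or a flat $d$-dimensional torus. Integrals over $X$ refer to its uniform probability measure $\sigma$. We write $B_\varrho(x)$ for the closed ball of radius $\varrho$. For the radius $r$ used by the scan, we write
\[
B(x)=B_r(x),\qquad B(x,y)=B(x)\cap B(y),\qquad \mu=\sigma(B(x)).
\]

\begin{definition}[Averaging Operator]
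For a function $f$ on $X$, let $Kf(x)=\mu^{-1}\int_{B(x)}f$. This operator is self-adjoint, preserves integrals, and does not increase any $L^p$ norm.
\end{definition}

We use Freedman's inequality \cite{Fre} in the following form. Let $Y_i$ be a martingale whose increments are at most $R$. The probability that at some time $Y_i-Y_0\ge a$, while the conditional variances so far sum to at most $v$, is at most $\exp(-a^2/(2v+2Ra))$.

\subsection{The Parametric Pruning Algorithm}
\begin{algorithm}[H]
\caption{The Scan}
\label{alg:scan}
\begin{algorithmic}
\Require{Points $z_1,\ldots,z_n$, a radius $r$}
\Ensure{Centers that cover the points with radius $r$}
\State{$C\gets\emptyset$}
\For{$i=1,\ldots,n$}
\If{$z_i$ is at distance more than $r$ from every point of $C$}
\State{$C\gets C\cup\{z_i\}$}
\EndIf
\EndFor
\State\Return{$C$}
\end{algorithmic}
\end{algorithm}

Parametric pruning runs the scan with each pairwise distance as the radius, in increasing order, and returns the first output that has at most $k$ centers. The output of the scan changes only at pairwise distances. So if the scan with some real radius $r$ opens at most $k$ centers, then parametric pruning has cost at most $r$. This always holds for $r=2\,\OPT$.

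From now on $z_1,\ldots,z_n$ are independent with distribution $\sigma$. Let $C_i$ be the set of centers after $i$ points, and let $A_i=X\setminus\bigcup_{w\in C_i}B(w)$ be the \textit{uncovered set}.

\subsection{A Martingale for the Uncovered Set}
We will always have $1\le n\mu\le d^d$. Each analysis chooses a constant $\alpha>0$, a distance $\delta$, and a number $\epsilon$ with
\[
\mu\le\epsilon\le\exp(-d^\alpha).
\]
Put $\nu=\epsilon^{1/3}$ and $\sigma_\delta=\sigma(B_\delta(x))$. We call an event \textit{negligible} if it has probability $O(\exp(-\epsilon^{-1/4}))$. A union of $\exp(O(d^2\ln d))$ negligible events has probability at most $e^{-d^2}$.

The predicted uncovered fraction is defined by $q_0=1$ and $q_{i+1}=q_i(1-\mu q_i)$. Put $\beta_i=\mu q_i/(1-\mu q_i)$. Since $1/q_{i+1}-1/q_i$ lies between $\mu$ and $\mu/(1-\mu)$,
\begin{equation}\label{eq:q}
q_i=\frac{1+O(\mu)}{1+\mu i},\qquad \frac1{q_n}\le3n\mu,\qquad \sum_{i<n}\beta_i=(1+O(\mu))\ln(1+n\mu)\le d^2 .
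\end{equation}

A point $x\in A_i$ is covered in the next step with probability $h_i(x)=\sigma(A_i\cap B(x))$. Therefore
\[
M_i(x)=\one_{A_i}(x)\prod_{l<i}(1-h_l(x))^{-1}
\]
is a martingale for each $x$. We also put $\phi_i=\one_{A_i}/q_i$ and $g_i=K\phi_i-1$. Then $h_i=\mu q_i(1+g_i)$, so $g_i$ measures how far the uncovered set is from its prediction, and
\begin{equation}\label{eq:M}
M_i=\phi_i\prod_{l<i}(1-\beta_lg_l)^{-1}.
\end{equation}

\begin{definition}[Tame Step]
Step $i$ is tame if $M_i\le2/q_i$ everywhere and, for all $u,v\in X$, the measure $\sigma(A_i\cap B(u,v))$ is at most $8\mu q_i$, and at most $8\epsilon\mu q_i$ if $\dist(u,v)\ge\delta$.
\end{definition}

\begin{lemma}\label{lem:mart}
Fix a bounded function $\psi\ge0$ and a number $b\ge\int\psi$ with $\|\psi\|_\infty\sigma_\delta\le\epsilon bq_n$. Outside a negligible event, the following hold for every $i\le n$ such that steps $0,\ldots,i-1$ are tame.
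\begin{enumerate}
\item[(a)] $\int\psi M_i\le\int\psi+\nu b$.
\item[(b)] If $\psi=1$ and $b=1$, then $\int M_i\ge1-\nu$.
\item[(c)] If $\psi=\one_{B(x)}$, $b=\mu$ and $C_i\cap B_\delta(x)=\emptyset$, then $KM_i(x)\ge1-\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_i=\int\psi M_i$. Stop at the first step that is not tame or has $Y_i>Y_0+\nu b$. Before that time, $Y_i\le2b$. With expectations conditioned on the first $i$ points, we have $Y_{i+1}-Y_i=\E\Gamma_i-\Gamma_i$, where
\[
\Gamma_i=\one_{A_i}(z_{i+1})\int_{B(z_{i+1})}\frac{\psi M_i}{1-h_i}\ \ge0 .
\]
Here $\E\Gamma_i\le2\mu Y_i\le4\epsilon b$. Splitting the pairs $(u,v)$ at distance $\delta$ gives
\begin{align*}
\E\Gamma_i^2&\le4\iint(\psi M_i)(u)\,(\psi M_i)(v)\,\sigma(A_i\cap B(u,v))\\
&\le32\mu q_i\bigl(\epsilon Y_i^2+2Y_i\|\psi\|_\infty\sigma_\delta/q_i\bigr)\le256\beta_i\epsilon b^2 .
\end{align*}
Freedman's inequality with $v=256d^2\epsilon b^2$, $R=32\epsilon b$ and $a=\nu b$ proves (a).

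For (b) let $Z=\emptyset$, and for (c) let $Z=B_\delta(x)$. Let $\Gamma_i'$ equal $\Gamma_i$ if $z_{i+1}\notin Z$, and $0$ otherwise. In both cases tameness gives $\Gamma_i'\le32\epsilon b$. As long as no center lies in $Z$, we have $\Gamma_l=\Gamma_l'$, and hence
\[
Y_0-Y_i\le\sum_{l<i}(\Gamma_l'-\E\Gamma_l').
\]
Freedman's inequality applies to this sum with the same parameters.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\nu\le\eta=o(1)$. Outside a negligible event, if $\sigma(A_i)=(1+O(\eta))q_i$ for all $i<n$, then $|C_n|=(1+O(\eta))\ln(1+n\mu)/\mu$.
\end{lemma}
\begin{proof}
By \eqref{eq:q}, $Q=\sum_{i<n}q_i=(1+O(\mu))\ln(1+n\mu)/\mu\ge1/(2\epsilon)$. The sequence $|C_i|-\sum_{l<i}\sigma(A_l)$ is a martingale. Its increments have absolute value at most $1$, and its conditional variances are at most $\sigma(A_i)$. Apply Freedman's inequality in both directions with $v=2Q$ and $a=\nu Q$.
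\end{proof}

\section{The Number of Centers on the Sphere}\label{sec:sphere}
In this section $X$ is the sphere and the scan uses an angular radius $\theta$. Write $s=\sin\theta$ and $c=\cos\theta$. Fix $\kappa\in(0,\frac12)$, let $\alpha=(\frac12-\kappa)/4$, and assume
\begin{equation}\label{eq:range}
c\ge d^{-\alpha},\qquad 1/\mu\le n\le d^{\kappa d}.
\end{equation}
We choose
\[
\delta=d^{-1/2+3\alpha},\qquad L=(sc)^{-2},\qquad \epsilon=\exp(-d^{2\alpha}L/9),\qquad b_0=3^{-d}\epsilon\mu .
\]

\subsection{Caps and Their Intersections}
Let $\mu(\vartheta)$ be the measure of a cap of angular radius $\vartheta$. It is proportional to $\int_0^\vartheta\sin^{d-2}x\,dx$. For $a\ge1$ and $ax\le\pi$ we have $\sin ax\le a\sin x$, so $\mu(a\vartheta)\le a^{d}\mu(\vartheta)$. For $\vartheta\le\pi/2$ the integral equals $\int_0^{\sin\vartheta}u^{d-2}(1-u^2)^{-1/2}du$, and rescaling $u$ gives
\begin{equation}\label{eq:cap}
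\mu(\vartheta)\le\Bigl(\frac{\sin\vartheta}{\sin\vartheta'}\Bigr)^{d-1}\mu(\vartheta')\qquad(0<\vartheta\le\vartheta'\le\pi/2).
\end{equation}

\begin{lemma}\label{lem:caps}
We have $\theta\ge2\delta$ and $\max(\mu,e^{-d})\le\epsilon\le\exp(-d^\alpha)$. Moreover:
\begin{enumerate}
\item[(a)] If $\dist(u,v)\ge\delta$, then $\sigma(B(u,v))\le\epsilon\mu$.
\item[(b)] $\sigma_\delta\le\epsilon b_0q_n$.
\item[(c)] For every $x$ and $i$, the points of $B(x)$ within distance $2\delta$ of $C_i$ have measure at most $\epsilon\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:cap}, $1/n\le\mu\le s^{d-1}$. Hence $\theta\ge s\ge d^{-\kappa}/2\ge2\delta$. It follows that $d^{2\alpha}L\le d^{1-4\alpha}/(4c^2)\le dc^2/4$, so $\epsilon\ge e^{-dc^2/36}$. On the other hand, $\mu\le e^{-(d-1)c^2/2}$. The upper bound on $\epsilon$ follows from $L\ge4$.

For (a), we may assume $\varrho=\dist(u,v)\le2\theta$. The set $B(u,v)$ lies in the cap around the midpoint of $u$ and $v$ whose radius $\vartheta$ satisfies $\cos\vartheta=c/\cos(\varrho/2)$. Then $\sin^2\vartheta=s^2-c^2\tan^2(\varrho/2)$. By \eqref{eq:cap},
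\[
\sigma(B(u,v))/\mu\le\exp\bigl(-(d-1)\delta^2c^4L/8\bigr)\le\epsilon .
\]

For (b), use $\sigma_\delta/q_n\le3n\mu\delta^{d-1}\le3\sqrt d\,d^{-\alpha d}\mu$ and $\epsilon\ge e^{-d}$.

For (c), only the centers within distance $2\theta$ of $x$ matter. Their caps of radius $\theta/2$ are disjoint, so there are at most $5^d$ of them. The measure in question is thus at most $10^d\sigma_\delta\le\epsilon\mu$.
\end{proof}

\subsection{The Stability of Averaging}
We use standard facts about spherical harmonics \cite{AH}. The harmonics of degree $\ell$ form a space of dimension $N_\ell\le d^\ell$. Let $P_{\ell,d}$ be the corresponding Gegenbauer polynomial, normalized by $P_{\ell,d}(1)=1$. By the Funk--Hecke formula, $K$ acts on this space as multiplication by $\lambda_\ell$, the average of $P_{\ell,d}(\langle x,y\rangle)$ over $y\in B(x)$. By the addition theorem,
\[
\|K^j\|_{2\to\infty}^2=\sum_\ell N_\ell\lambda_\ell^{2j},
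\]
and for $j=1$ this equals $1/\mu$.

\begin{lemma}\label{lem:eig}
For every $\ell\ge0$, either $0\le\lambda_\ell\le e^{-\ell s^2/16}$ or $|\lambda_\ell|\le e^{-dc^2/10}$.
\end{lemma}
\begin{proof}
We have $\lambda_0=1$. By \eqref{eq:cap}, on at least half of $B(x)$ the angle to $x$ has sine at least $s/2$. Hence $0\le\lambda_1\le1-s^2/16$.

Let $\ell\ge2$ and $m=\ell-1$. The identities
\begin{gather*}
\bigl((1-u^2)^{\frac{d-1}2}P_{\ell,d}'\bigr)'=-\ell(\ell+d-2)(1-u^2)^{\frac{d-3}2}P_{\ell,d},\\
P_{\ell,d}'=\frac{\ell(\ell+d-2)}{d-1}P_{m,d+2}
\end{gather*}
give, after integration over $[c,1]$, that $\lambda_\ell=\lambda_1p(\theta)$, where $p(\vartheta)=P_{m,d+2}(\cos\vartheta)$. With $\omega^2=m(m+d)$, this function satisfies
\[
p''+d\cot\vartheta\,p'+\omega^2p=0,\qquad p(0)=1,\quad p'(0)=0 .
\]

Let $\vartheta_0=\arctan(d/(2\omega))$ and $y=-p'/p$. Then $y'=y^2-d\cot\vartheta\,y+\omega^2$. On $(0,\vartheta_0)$ the right side is positive at $y=0$ and negative at $y=\omega$. So $0\le y\le\omega$ and $p>0$ on $[0,\vartheta_0]$. On this interval $y'\ge\omega^2-d\,y/\vartheta$, that is, $(\vartheta^dy)'\ge\omega^2\vartheta^d$. Therefore $y\ge\omega^2\vartheta/(d+1)$, and
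\[
0<p(\vartheta)\le\exp\bigl(-\omega^2\vartheta^2/(2d+2)\bigr)\qquad(0\le\vartheta\le\vartheta_0).
\]
If $\theta\le\vartheta_0$, then $0<p(\theta)\le e^{-ms^2/2}$, which gives the first alternative.

Otherwise $\vartheta_0\ge\sin\vartheta_0\ge cd/(2\omega)$. By the differential equation, $p^2+(p')^2/\omega^2$ does not increase on $(0,\pi/2)$. Hence
\[
|p(\theta)|\le\sqrt2\,p(\vartheta_0)\le\sqrt2\exp\bigl(-c^2d^2/(8d+8)\bigr)\le e^{-dc^2/10}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stable}
For any set $I\subset\{0,\ldots,n-1\}$,
\[
\Bigl\|\prod_{l\in I}(\mathrm{Id}-\beta_lK)\Bigr\|_{\infty\to\infty}\le\exp(O(L\ln^2d)).
\]
\end{lemma}
\begin{proof}
Let $j=\lceil16L\ln d\rceil+1$. By Lemma~\ref{lem:eig},
\[
\|K^j\|_{2\to\infty}^2\le\sum_{\ell\ge0}d^\ell e^{-j\ell s^2/8}+\mu^{-1}e^{-(2j-2)dc^2/10}\le\sum_{\ell\ge0}d^{-\ell}+nd^{-3d}\le2 .
\]
Let $F(\lambda)=\prod_{l\in I}(1-\beta_l\lambda)$. The spectrum of $K$ lies in the interval $[-e^{-dc^2/10},1]$. On this interval every subproduct of $F$ lies in $[0,2]$, so $|F^{(m)}|\le2d^{2m}$ by \eqref{eq:q}. Taylor's theorem gives
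\[
F(\lambda)=\sum_{m<j}f_m\lambda^m+\lambda^jG(\lambda),
\]
with $|f_m|\le2d^{2m}$, and with $|G|\le2d^{2j}$ on the interval. For the first $j$ terms we use $\|K\|_{\infty\to\infty}=1$. For the last term we pass through $L^2$:
\[
\|K^jG(K)f\|_\infty\le\sqrt2\,\|G(K)f\|_2\le2\sqrt2\,d^{2j}\|f\|_\infty .
\]
Altogether, $\|F(K)\|_{\infty\to\infty}\le4d^{2j}$.
\end{proof}

\subsection{Analysis}
\begin{theorem}\label{thm:sphere}
Under the assumptions \eqref{eq:range}, with probability at least $1-e^{-d^2}$, the number of centers opened by the scan is
\[
|C_n|=\bigl(1\pm e^{-d^\alpha}\bigr)\frac{\ln(1+n\mu)}{\mu}.
\]
\end{theorem}
\begin{proof}
Take a $d^{-3d}$-net of the sphere with $\exp(O(d^2\ln d))$ points. For all net points $x,y$, apply Lemma~\ref{lem:mart}(a) with $\psi=\one_{B(x,y)}$ and $b=\sigma(B(x,y))+b_0$, and apply Lemma~\ref{lem:mart}(c) at $x$. Lemma~\ref{lem:caps}(b) verifies the hypothesis. We exclude these negligible events and that of Lemma~\ref{lem:count}. The rest of the proof is deterministic.

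Let $\gamma=\sqrt\nu$ and $\eta=d^2\gamma$. We prove by induction on $i$ that
\begin{equation}\label{eq:ind}
\text{step $i$ is tame, and $|g_i|\le\gamma$ on $A_i$.}
\end{equation}
Assume this for all steps before $i$. Below, $l$ is any index with $l\le i$.

\medskip\noindent\textit{Step 1: rough bounds.}
Let $H_l=\sum_{m<l}\beta_mg_m$. The uncovered sets are nested, so $\sum_{m<l}\beta_m|g_m|\le\eta$ on $A_l$. By \eqref{eq:M},
\begin{equation}\label{eq:lin}
M_l=\phi_l\,(1+H_l+O(\eta^2)).
\end{equation}
In particular, $M_l\le2/q_l\le6n\mu$.

Moving the center of a cap to a nearest net point changes the cap by a set of measure at most $d^{1-3d}$. The resulting change in an integral of $M_l$, or of the constant $1$, is $o(\nu b_0)$. So Lemma~\ref{lem:mart} gives, for all $x,y\in X$,
\begin{equation}\label{eq:lensM}
\int_{B(x,y)}M_l\le(1+\nu)\sigma(B(x,y))+b_0 .
\end{equation}
Call $x$ \textit{far} if it is at distance at least $2\delta$ from $C_l$. All points of $A_l$ are far. By Lemma~\ref{lem:mart}(c), and by \eqref{eq:lensM} with $y=x$,
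\begin{equation}\label{eq:far}
|KM_l(x)-1|\le2\nu\qquad\text{for far $x$.}
\end{equation}
From \eqref{eq:lin} and \eqref{eq:lensM} we get
\begin{equation}\label{eq:lens}
\int_{B(x,y)}\phi_l\le(1+O(\eta))\,\sigma(B(x,y))+2b_0 .
\end{equation}
With Lemma~\ref{lem:caps}(a), this shows that step $i$ is tame. It also gives $0\le K\phi_l\le2$ everywhere. Finally, \eqref{eq:lin}, \eqref{eq:far} and Lemma~\ref{lem:caps}(c) give
\begin{equation}\label{eq:rough}
g_l=O(\eta)\ \text{ at far points},\qquad K|g_l|=O(\eta)\ \text{ everywhere}.
\end{equation}
It remains to improve the bound on $A_i$ from $O(\eta)$ to $\gamma$.

\medskip\noindent\textit{Step 2: linearization.}
Let $R_l=K(\phi_lH_l)$. Apply $K$ to \eqref{eq:lin}, and use \eqref{eq:far} and $\nu\le\eta^2$. This gives
\begin{equation}\label{eq:gR}
g_l=-R_l+O(\eta^2)\qquad\text{on $A_l$.}
\end{equation}
Substituting this into $H_l$, we find that everywhere on $X$,
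\begin{equation}\label{eq:R}
R_l=-\sum_{m<l}\beta_mK(\phi_lR_m)+O(d^2\eta^2).
\end{equation}

\medskip\noindent\textit{Step 3: removing the random factor $\phi_l$.}
Fix $x$ and $m<l$, and let $E(y)=\mu^{-2}\int_{B(x,y)}(\phi_l-1)$. Exchanging the order of integration gives
\[
K(\phi_lR_m)(x)-KR_m(x)=\int E\,\phi_mH_m .
\]
The function $E$ vanishes outside $B_{2\theta}(x)$, and
\[
\int_{B_{2\theta}(x)}\phi_m\le\int_{B_{3\theta}(x)}K\phi_m\le2\cdot3^d\mu .
\]
By \eqref{eq:lens}, the positive part $E^+$ therefore satisfies
\[
\int E^+\phi_m\le O(\eta)\,K^2\phi_m(x)+4\cdot3^db_0/\mu=O(\eta).
\]
We have no useful pointwise lower bound on $E$, but we know its integral. By \eqref{eq:rough}, and since $|g_m|\le\gamma$ on $A_l$,
\[
\int E\phi_m=K\bigl((\phi_l-1)(1+g_m)\bigr)(x)=g_l(x)+K(\phi_lg_m)(x)-Kg_m(x)=g_l(x)+O(\eta).
\]
As $|E|=2E^+-E$, we obtain $\int|E|\phi_m\le|g_l(x)|+O(\eta)$. Since $|H_m|\le\eta$ on $A_m$,
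\[
|K(\phi_lR_m)-KR_m|\le\eta|g_l|+O(\eta^2)\qquad\text{everywhere.}
\]

\medskip\noindent\textit{Step 4: solving the recurrence.}
Let $S_l=\sum_{m<l}\beta_mKR_m$ and $e_l=R_l+S_l$. By \eqref{eq:R} and Step~3,
\[
|e_l|\le d^2\eta|g_l|+O(d^2\eta^2).
\]
So \eqref{eq:rough} gives $Ke_l=O(d^2\eta^2)$ everywhere, and $e_l=O(d^2\eta^2)$ on $A_l$. By definition, $S_0=0$ and
\[
S_{l+1}=(\mathrm{Id}-\beta_lK)S_l+\beta_lKe_l\qquad(l<i).
\]
Unrolling this recurrence and applying Lemma~\ref{lem:stable} gives $\|S_i\|_\infty\le\exp(O(L\ln^2d))\,\gamma^2$. By \eqref{eq:gR}, on $A_i$ we have
\[
|g_i|\le|S_i|+|e_i|+O(\eta^2)\le\exp(O(L\ln^2d))\,\gamma^2\le\gamma ,
\]
because $\gamma=\exp(-d^{2\alpha}L/54)$. This proves \eqref{eq:ind}.

\medskip
By \eqref{eq:rough}, $\int|g_i|=\int K|g_i|=O(\eta)$. Hence $\sigma(A_i)=q_i(1+\int g_i)=(1+O(\eta))q_i$ for all $i$. Lemma~\ref{lem:count} completes the proof, since $\eta=o(e^{-d^\alpha})$.
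\end{proof}

\section{The Approximation Factor on Random Points}
We keep $\kappa$ and $\alpha$ from Section~\ref{sec:sphere}. Clustering costs are now Euclidean distances, so an angle $\vartheta$ corresponds to the radius $r(\vartheta)=2\sin(\vartheta/2)$.

\begin{lemma}\label{lem:opt}
If $k\le n/2$ and $k\mu(\vartheta)\le1/16$, then with probability at least $1-2^{-n}$, no $k$ input points cover the input with radius $r(\vartheta)$.
\end{lemma}
\begin{proof}
There are at most $2^n$ choices for the indices of the centers. For each choice, the other points are all covered with probability at most $16^{-(n-k)}\le4^{-n}$.
\end{proof}

\begin{theorem}\label{thm:dual}
Under the assumptions \eqref{eq:range}, with probability at least $1-2^{-n}-e^{-d^2}$, the scan is a $17\ln(1+n\mu)$-approximation for dual clustering.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:opt} with $k=\lfloor1/(16\mu)\rfloor$, the optimum is larger than $1/(16\mu)$. Now apply Theorem~\ref{thm:sphere}.
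\end{proof}

\begin{theorem}\label{thm:kcenter}
Let $2k\le n\le d^{\kappa d}$. On $n$ independent uniform points of the sphere, with probability at least $1-2^{-n}-e^{-d^2}$, parametric pruning has approximation factor
\[
1+O(1/k+d^{-\alpha}).
\]
If $k\ge e^{ad}$ for a fixed $a>0$, the factor is $1+O_a(\ln d/d)$.
\end{theorem}
\begin{proof}
Define $\theta_0$ by $\mu(\theta_0)=1/(16k)$. By Lemma~\ref{lem:opt}, we may assume $\OPT\ge r(\theta_0)$.

Let $\theta_{\max}=\arccos(d^{-\alpha})$. Let $\theta_1$ be the largest angle in $(0,\theta_{\max}]$ with $\mu(\theta_1)\le2\ln(1+n)/k$. Then $\mu(\theta_1)\le d^2\mu(\theta_0)$, so \eqref{eq:cap} gives $\sin\theta_1\le d^{2/(d-1)}\sin\theta_0$. The derivative of $\ln r(\vartheta)$ with respect to $\ln\sin\vartheta$ is $(1+\cos\vartheta)/(2\cos\vartheta)\le1/\cos\vartheta$. Therefore
\begin{equation}\label{eq:ratio}
r(\theta_1)\le\exp\Bigl(\frac{2\ln d}{(d-1)\cos\theta_1}\Bigr)\OPT\le(1+O(d^{-\alpha}))\,\OPT .
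\end{equation}

Suppose that $\theta_1<\theta_{\max}$. Then $\mu(\theta_1)=2\ln(1+n)/k\ge1/n$. By Theorem~\ref{thm:sphere}, the scan with angle $\theta_1$ opens at most $k$ centers. So the cost of the algorithm is at most $r(\theta_1)$.

Suppose that $\theta_1=\theta_{\max}$. Then \eqref{eq:ratio} gives $\OPT\ge\sqrt2\,(1-O(d^{-\alpha}))$. Among any $k+1$ unit vectors, two have inner product at least $-1/k$, because the squared norm of their sum is nonnegative. So the scan with radius $\sqrt{2+2/k}$ opens at most $k$ centers. This proves the first claim.

If $k\ge e^{ad}$, then $\mu(\theta_1)\le d^2e^{-ad}$. Since $\mu(\theta_1)\ge\sin^{d-1}\theta_1/d$, the value $\cos\theta_1$ is bounded below by a positive constant for large $d$. The first case then applies, and \eqref{eq:ratio} gives the second claim.
\end{proof}

As in \cite{AG}, the number of distance computations drops to $O(nk/\xi)$ if only a geometric sequence of radii with ratio $1+\xi$ is tried. Take the radii to be integer powers of $1+\xi$, and round the two radii in the proof up to such powers. If this moves $\theta_1$ past $\theta_{\max}$, use the second radius. The factor in Theorem~\ref{thm:kcenter} is then multiplied by at most $(1+\xi)^2$.

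\section{The Number of Centers in Euclidean Space}\label{sec:torus}
Lemma~\ref{lem:stable} relies on the fact that a few averaging steps spread a point over the whole sphere. This fails in a large flat space, so we need a different argument.

Let $X=(\mathbb{R}/d^d\mathbb{Z})^d$, and let the scan use radius $1$. Fix $\kappa\in(0,\frac14)$ and assume $1\le n\mu\le d^{\kappa d}$. Then $n\le\exp(O(d^2\ln d))$. In this section
\[
\alpha=\tfrac14-\kappa,\qquad \delta=d^{-1/4},\qquad \epsilon=\exp(-\sqrt d/8),\qquad \eta=d^2\nu .
\]

\subsection{The Influence of a Center}
Let $\Psi(\varrho)$ equal $1/128$ for $\varrho\le1/4$, $\varrho^2/8$ for $1/4\le\varrho\le4$, and $\varrho-2$ for $\varrho\ge4$. For a point $x$ and a time $m\le n$, define weights $W_i=W_i^{x,m}$ backwards in time by
\[
W_m(w)=e^{-d\Psi(\dist(w,x))},\qquad W_i=W_{i+1}+(1+\alpha)\beta_iKW_{i+1}.
\]
The weight $W_i(w)$ will bound the effect of a center $w$ at time $i$ on the uncovered part of $B(x)$ at time $m$. Since $\Psi$ is $1$-Lipschitz and $K$ commutes with translations,
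\begin{equation}\label{eq:loglip}
W_i(u)\le e^{d\dist(u,v)}W_i(v).
\end{equation}

We use an inequality of Bobkov and Chistyakov \cite{BC}. If $j$ independent random vectors in $\mathbb{R}^d$ have densities bounded by $a$, then the density of their sum is bounded by $(e/j)^{d/2}a$.

\begin{lemma}\label{lem:weights}
Write $\|f\|^2=\mu^{-1}\int f^2$. For all $x$ and $i\le m\le n$, both $\|W_i\|_\infty$ and $\|W_i\|$ are at most $e^{-d/200}$.
\end{lemma}
\begin{proof}
For all $\varrho>0$ we have $\ln\varrho-2\Psi(\varrho)\le-0.15$ and $\ln\varrho-\Psi(\varrho)\le0.2$. Both functions decrease at least linearly for $\varrho\ge4$. Integration in polar coordinates gives $\|W_m\|\le e^{-d/128}$ and $\mu^{-1}\int W_m\le e^d$. Also $\|W_m\|_\infty=e^{-d/128}$. So both norms of $K^jW_m$ are at most $e^{-d/128}$ for every $j$.

Let $J=\lceil d^{1-\alpha}\rceil$. A sum of $J$ vectors from the unit ball does not wrap around the torus. So the kernel of $K^J$ with respect to $\sigma/\mu$ is at most $(e/J)^{d/2}$, and $\|K^JW_m\|_\infty\le e^d(e/J)^{d/2}$. Since $\|f\|^2\le\|f\|_\infty\,\mu^{-1}\int|f|$, both norms of $K^jW_m$ are at most $e^d(e/J)^{d/4}$ for $j\ge J$.

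Expanding the recurrence gives $W_i\le\sum_j(T^j/j!)K^jW_m$, where
\[
T=(1+\alpha)\sum_{l<n}\beta_l\le\tfrac14(1-3\alpha)\,d\ln d .
\]
The terms with $j<J$ contribute at most $Jd^{2J}e^{-d/128}=e^{-d/128+o(d)}$. The remaining terms contribute at most $e^{T+d}(e/J)^{d/4}\le e^{2d}d^{-\alpha d/2}$.
\end{proof}

\begin{definition}[Regular Set]
Let $\mathcal F$ consist of the functions $\one_{B(w)}W$ and $W^2$, for all points $w$ and all weights $W=W_l^{x,m}$, and the indicators of all balls with radius in $[\frac12,1]$. For a finite set $C\subset X$, let $A(C)$ be its uncovered set. We call $C$ regular at time $i$ if
\[
\int_{A(C)}\psi\le(1+\alpha)q_i\int\psi\qquad\text{for all }\psi\in\mathcal F .
\]
\end{definition}

Two unit balls at distance $\varrho\le2$ intersect inside a ball of radius $\sqrt{1-\varrho^2/4}\le e^{-\varrho^2/8}$. So a set that is regular at time $i$ satisfies
\begin{equation}\label{eq:tlens}
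\sigma(A(C)\cap B(u,v))\le2\mu q_i\exp\bigl(-d\dist(u,v)^2/8\bigr).
\end{equation}

\begin{lemma}\label{lem:couple}
There are numbers $v_0,\ldots,v_n$, independent of the input and of $x$, with the following property. For each $x$ and $m$, outside a negligible event, if $C_l$ is regular at time $l$ for all $l\le m$ and $\dist(x,C_m)\ge1/4$, then $|K\phi_m(x)-v_m|\le2\nu$.
\end{lemma}
\begin{proof}
On finite subsets of $X$, define the metrics $D_i(C,C')=\sum_{w\in C\triangle C'}W_i(w)$. A $1$-Lipschitz function $f$ on a family of sets extends to all finite sets as $C\mapsto\inf_{C'}(f(C')+D_i(C,C'))$, and the extension is again $1$-Lipschitz. If the family is empty, we use the zero function. We construct functions $V_m,\ldots,V_0$ such that $V_i$ is $1$-Lipschitz for $D_i$. We use twice that
\begin{equation}\label{eq:diff}
A(C)\setminus A(C')\subset\bigcup_{w\in C'\setminus C}\bigl(A(C)\cap B(w)\bigr).
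\end{equation}

On the sets that are regular at time $m$ and at distance at least $1/4$ from $x$, put
\[
V_m(C)=\sigma(A(C)\cap B(x))/(2\mu q_m).
\]
By \eqref{eq:tlens} and \eqref{eq:diff}, this function is $1$-Lipschitz. Extend it.

Suppose that $V_{i+1}$ is defined. Write $C\oplus z$ for $C\cup\{z\}$ if $z\in A(C)$, and for $C$ otherwise. On the sets that are regular at time $i$, put $V_i(C)=\E_zV_{i+1}(C\oplus z)$, where $z$ is uniform. For two such sets, \eqref{eq:diff} and regularity give
\begin{align*}
|V_i(C)-V_i(C')|&\le D_{i+1}(C,C')+\int_{A(C)\triangle A(C')}W_{i+1}\\
&\le D_{i+1}(C,C')+(1+\alpha)\mu q_i\sum_{w\in C\triangle C'}KW_{i+1}(w)\le D_i(C,C').
\end{align*}
Extend $V_i$. (Infima and integrals preserve lower semianalytic functions \cite[Ch.~7]{BS}, so all these expectations are defined.)

The construction commutes with translations, so $v_m=2V_0(\emptyset)$ does not depend on $x$. The sequence $V_i(C_i)$, stopped when $C_i$ first fails to be regular, is a martingale. We have
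\[
|V_{i+1}(C_i\oplus z)-V_{i+1}(C_i)|\le\one_{A_i}(z)W_{i+1}(z).
\]
So its increments have absolute value at most $2e^{-d/200}$, and its conditional variances are at most $\int_{A_i}W_{i+1}^2\le2\beta_ie^{-d/100}$. By Freedman's inequality, a deviation of $\nu$ is negligible. Under the stated conditions, $2V_m(C_m)=K\phi_m(x)$.
\end{proof}

\subsection{Analysis}
\begin{theorem}\label{thm:torus}
On the torus $X$, for $1\le n\mu\le d^{\kappa d}$, with probability at least $1-e^{-d^2}$, the scan opens $(1\pm e^{-d^\alpha})\ln(1+n\mu)/\mu$ centers.
\end{theorem}
\begin{proof}
By \eqref{eq:loglip}, every $\psi\in\mathcal F$ has $\|\psi\|_\infty\le e^{2d}\mu^{-1}\int\psi$. Since $\sigma_\delta=d^{-d/4}\mu$, Lemma~\ref{lem:mart} applies with $b=\int\psi$.

Restrict the points and radii that parametrize $\mathcal F$ to $d^{-3d}$-nets. This leaves $\exp(O(d^2\ln d))$ functions. Passing to a nearest net point changes a weight by a factor $1+O(d^{1-3d})$, and changes a ball by a set of measure $O(d^{1-3d}\mu)$. So every $\psi\in\mathcal F$ is within $L^1$ distance $o(q_n\int\psi)$ of a net function.

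Apply Lemma~\ref{lem:mart} to the net functions and to $\psi=1$, and apply Lemma~\ref{lem:couple} to all net points and all $m$. Exclude their negligible events and that of Lemma~\ref{lem:count}. We show by induction that step $i$ is tame and $C_i$ is regular at time $i$. Assume this for all earlier steps, and write $a_l=\sigma(A_l)$.

Let $m<i$. By Lemma~\ref{lem:couple} and the choice of the net, $K\phi_m=v_m+O(\nu)$ at all points at distance at least $1/3$ from $C_m$. The balls of radius $1/2$ around the centers are disjoint, so the other points have measure at most $(2/3)^d$. By \eqref{eq:tlens}, $K\phi_m\le2$ everywhere. Integrating over $X$ gives $a_m/q_m=v_m+O(\nu)$. Consequently,
\[
h_m=\mu a_m+O(\nu\beta_m)\qquad\text{on $A_m$.}
\]

Put $p_l=\prod_{m<l}(1-\mu a_m)$. For $l\le i$ it follows that $M_l=(1+O(\eta))\one_{A_l}/p_l$. Lemma~\ref{lem:mart} gives $\int M_l=1+O(\nu)$, so $a_l=(1+O(\eta))p_l$. Hence, for $l<i$,
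\[
\frac1{p_{l+1}}-\frac1{p_l}=\frac{\mu a_l}{p_l(1-\mu a_l)}=(1+O(\eta))\mu .
\]
Summing over $l$ and comparing with \eqref{eq:q} gives $p_i=(1+O(\eta))q_i$. Therefore
\[
a_i=(1+O(\eta))q_i,\qquad M_i=(1+O(\eta))\phi_i .
\]

Lemma~\ref{lem:mart}(a) now gives $\int\psi\phi_i\le(1+o(1))\int\psi$ for the net functions. Since $\phi_i\le1/q_n$, the same holds for all of $\mathcal F$. So $C_i$ is regular, and by \eqref{eq:tlens} step $i$ is tame. This completes the induction, and Lemma~\ref{lem:count} gives the number of centers.
\end{proof}

\section{Applications to Spherical Codes and Random Parking}
A \textit{spherical code} of angle $\theta$ is a set of unit vectors with pairwise angles at least $\theta$. The \textit{random greedy code} is the output of the scan on an infinite sequence of independent uniform points.

\begin{theorem}\label{thm:codes}
For every fixed $\theta\in(0,\pi/2)$, with probability $1-o(1)$, the random greedy code has at least $(\frac12-o(1))\,d\ln d/\mu(\theta)$ points.
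\end{theorem}
\begin{proof}
Here $\mu=e^{-\Theta(d)}$. For any fixed $\kappa<1/2$, Theorem~\ref{thm:sphere} with $n=\lfloor d^{\kappa d}\rfloor$ gives $(\kappa+o(1))d\ln d/\mu$ centers. Later points can only add centers.
\end{proof}

In \textit{random parking} in $\mathbb{R}^d$, points arrive as a Poisson process, at rate one per unit time in each ball of radius $1$. A point is accepted if no previously accepted point is within distance $1$. Let $\rho_d(t)$ be the expected number of points accepted in a ball of radius $1$ by time $t$. The balls of radius $1/2$ around the accepted points form a packing of density $2^{-d}\rho_d(t)$.

\begin{theorem}\label{thm:parking}
For every fixed $\kappa<1/4$, we have $\rho_d(t)=(1+o(1))\ln(1+t)$ uniformly for $2\le t\le d^{\kappa d}$. The final density of random parking is at least $(\frac14-o(1))\,2^{-d}d\ln d$.
\end{theorem}
\begin{proof}
The fate of an arrival is determined by the chains of arrivals that start at it, go backwards in time, and have steps of length at most $1$. Up to time $t$, the expected number of such chains with $j$ steps is at most $t^j/j!$. For $j=\lfloor d^d/3\rfloor$ this is at most $2^{-j}$. If there is no such chain, then only the arrivals within distance $j$ matter.

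A ball of radius $j$ embeds in the torus of Section~\ref{sec:torus} with the same pairs at distance at most $1$. So the acceptance probabilities in the two spaces differ by at most $2^{-j}$. Integrating over time gives
\[
\rho_d(t)=\mu\,\E|C_N|+O(t2^{-j}),
\]
where $N$ is a Poisson variable with mean $t/\mu$.

By Chebyshev's inequality, $N=(1+o(1))t/\mu$ except with probability $e^{-d^2}$. Also $\mu|C_N|\le2^d$ always holds. Theorem~\ref{thm:torus}, applied with a slightly larger $\kappa$, now gives the first claim. The second claim follows because $\rho_d$ is nondecreasing.
\end{proof}

\section{Conclusions}
Parametric pruning has approximation factor $2$ on every input, and factor $1+o(1)$ on uniformly random points of a high-dimensional sphere in the range of Theorem~\ref{thm:kcenter}. The reason is that the uncovered set stays evenly spread, even when each ball contains superexponentially many input points. The same f\kern0pt act shows that the random greedy process beats the trivial packing bound by a factor of order at least $d\ln d$.

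We did not prove an upper bound on the number of centers beyond the ranges of Theorems~\ref{thm:sphere} and~\ref{thm:torus}. In particular, Theorems~\ref{thm:codes} and~\ref{thm:parking} bound the final packings only from below. We conjecture that the correct constant is $\frac12$ in both.

Our proofs use the symmetry of the input distribution, so the average case for non-uniform distributions remains open. The same is true of Gonzalez's algorithm, whose radius changes during the run.

\end{document}
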